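# Exact Limits of Finite-Round Transfer Learning for Moderate-Dimensional Robust Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several regression studies with related, non-sparse coefficients may exchange summaries but not their data. We determine the smallest error they can reach when the dimension $p$ is proportional to the sample sizes. We assume standard Gaussian predictors and errors with finite Fisher information and a logarithmic moment. Each study must also satisfy a uniqueness condition, which holds for log-concave or Student errors, and whenever the study has at most $p/2$ observations. For every fixed schedule of exchanges, an explicit recursion gives a lower bound on the asymptotic minimax risk of all protocols that send $o(p^2)$ bits. Given the error laws and the Gram matrix of the coefficients, one vector per exchange attains the bound. For log-concave and Student errors, repeated exchanges approach the risk of the complete data. With outliers they need not: the complete data can give arbitrarily small error while no fixed number of subquadratic exchanges does.

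## 1 Introduction

Transfer learning for regression usually has two stages. A model is fitted to a source study, and the target study estimates a correction (Bastani, 2021; Li et al., 2022). Only a coefficient vector changes hands, which matters when individual records cannot leave their site.

Lyu, Guo and Liu (2026) brought this scheme to the moderate-dimensional regime with dense coefficients and heavy-tailed errors. Building on El Karoui (2018), they computed the limiting error of their estimator, Trans-RR. They asked which loss is best, how to use several sources, and how to avoid negative transfer. Behind these questions is a more basic one. The studies could send gradients, ensembles of fits or Hessian sketches, and they could reply to one another. How well can any such method do?

For a single study, much is known. Optimal losses were studied by Bean et al. (2013) and Taheri et al. (2021), and the Bayes risk was found by Barbier et al. (2019). Celentano et al. (2020) showed that approximate message passing (AMP) is optimal among first-order methods with a fixed number of steps. That bound restricts the form of the computation.

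For several studies, lower bounds under communication constraints give rates rather than limits (Duchi et al., 2014; Braverman et al., 2016). Exact formulas are available for particular procedures (Dobriban and Sheng, 2020). Work on one-pass noiseless regression shows that $p^2$ bits is a critical amount of memory (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). To our knowledge, no exact risk is known for unrestricted protocols that return to the same data.

We make three contributions, under the assumptions of Section 3.1. First, we find the exact minimax risk for every fixed schedule when the message length lies between the orders $p$ and $p^2$. The optimal procedure is a form of expectation propagation, and its first two steps have the structure of Trans-RR. Second, we show that for log-concave or Student errors, this risk approaches that of the complete data as the schedule lengthens. Third, we show that outliers can create a gap that no fixed number of exchanges closes. Gaps of this type are conjectured for polynomial-time algorithms (Krzakala et al., 2012), and there is statistical-query evidence for them under contamination (Diakonikolas et al., 2025). Our bound allows unlimited local computation.

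Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 evaluates two examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbf I$ for an identity matrix, and $P_V$ for the projection onto a subspace $V$. Mutual information, differential entropy and relative entropy are $I$, $\mathsf h$ and $\mathrm{KL}$. The variable $Z$ is standard normal and independent of all others. Limits are taken as $p\to\infty$ unless stated otherwise.

## 2 Methodology

### 2.1 Problem setup

The number $K$ of studies is fixed. Study $k$ holds $D_k=(X_k,y_k)$, where
$$y_k=X_k\beta_k+\epsilon_k\in\mathbb R^{n_k}.$$
The studies are related through the Gram matrix of $\Theta=(\beta_1,\dots,\beta_K)$. For a positive semidefinite matrix $\Gamma$ with positive diagonal, let
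$$\mathcal P_p=\{\Theta\in\mathbb R^{p\times K}:\|\Theta^\top\Theta-\Gamma\|\le p^{-1/4}\}.$$
This fixes the limiting signal strengths and discrepancies $\|\beta_j-\beta_k\|$, and nothing else.

A *schedule* is a sequence $k_1,\dots,k_T$ of studies that does not depend on $p$. At turn $t<T$, study $k_t$ broadcasts a message $M_t$ of at most $B$ bits. At turn $T$, the target study $k_T$ outputs $\hat\beta$. Each message, and the output, may be any measurable function of the speaker's data, the earlier messages and random seeds. Define
$$R_p(B)=\inf\ \sup_{\Theta\in\mathcal P_p}\mathrm E\|\hat\beta-\beta_{k_T}\|^2,$$
where the infimum is over all such protocols. They may use $\Gamma$ and the error laws. Let $R_p^{\rm full}$ be the minimax risk when the target sees all of $D=(D_1,\dots,D_K)$.

### 2.2 Trans-EP algorithm

Let $J_k(v)$ be the Fisher information for location of $\epsilon_{k,1}+\sqrt v Z$, and let $\kappa_k=\lim p/n_k$. For $s>0$, let $\Phi_k(s)$ be the solution $v$ of
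$$\frac1v=\frac1s+\frac{J_k(v)}{\kappa_k}.\tag{1}$$
Assumption B below makes it unique. For $\gamma\in[0,\infty)^K$, put
$$\Lambda(\gamma)=\mathbf I+\Gamma^{1/2}\operatorname{diag}(\gamma)\Gamma^{1/2},\qquad C(\gamma)=\Gamma^{1/2}\Lambda(\gamma)^{-1}\Gamma^{1/2}.$$
Thus $C(\gamma)$ is the posterior covariance of a $N(0,\Gamma)$ vector whose $k$th entry is observed with precision $\gamma_k$. Write $\gamma_{-k}$ for $\gamma$ with its $k$th entry set to zero. Then
$$1/C_{kk}(\gamma)=1/C_{kk}(\gamma_{-k})+\gamma_k.\tag{2}$$

Start from $\gamma^0=0$. At turn $t$, with $k=k_t$, set
$$s_t=C_{kk}(\gamma^{t-1}_{-k}),\qquad v_t=\Phi_k(s_t),\qquad \gamma^t_k=\frac1{v_t}-\frac1{s_t},\tag{3}$$
and leave the other entries unchanged.

> **Algorithm 1: Trans-EP.** Set $H_1=\dots=H_K=0\in\mathbb R^p$. At turn $t$, study $k=k_t$ does the following.
>
> *Step 1.* Form the offset $w=\sum_{j\ne k}C_{kj}(\gamma^{t-1}_{-k})H_j$.
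>
> *Step 2.* Compute $b=w+A_t(X_k,\,y_k-X_kw)$, where $A_t$ is the robust fit (S.2) with $s=s_t$.
>
> *Step 3.* If $t<T$, replace $H_k$ by a rounded version of $b/v_t-w/s_t$ and broadcast it. If $t=T$, output $b$.

The fit $A_t$ takes a fixed number of AMP steps with bounded score functions, as in Donoho and Montanari (2016). Each study omits its own previous message from the offset, which prevents its data from being counted twice. This is the update of expectation propagation (Minka, 2001; Vehtari et al., 2020), whose asymptotics for a linear model with a separable prior appear in Rangan et al. (2019). Our contribution is its exact analysis here and the proof that nothing subquadratic does better.

## 3 Theoretical Results

### 3.1 Technical assumptions

**Assumption A.**

- **A1:** $p/n_k\to\kappa_k\in(0,\infty)$.
- **A2:** The entries of each $X_k$ are independent $N(0,1)$ variables. All designs and error vectors are independent.
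- **A3:** The errors of study $k$ are i.i.d., with $J_k(0)<\infty$ and $\mathrm E\log(1+|\epsilon_{k,1}|)<\infty$.

**Assumption B.** For every $k$ and $s>0$, equation (1) has exactly one solution. The same holds when $\kappa_k$ is replaced by any larger number.

Assumption A3 requires neither symmetry nor a mean. Assumption B concerns each study separately and places no condition on the pooled problem.

**Proposition 1.** *Under A3, study $k$ satisfies Assumption B if (i) $\kappa_k\ge2$, or (ii) $vJ_k(v)$ is nondecreasing in $v$. Condition (ii) holds for log-concave errors and for self-decomposable errors, which include the Cauchy and Student laws.*

### 3.2 Asymptotic characterization of the minimax risk

**Theorem 1.** *Suppose that Assumptions A and B hold. Fix a schedule, and define $v_T$ by (3).*

*(a) If $B=o(p^2)$, then $\liminf R_p(B)\ge v_T$.*

*(b) For every $\varepsilon>0$, Algorithm 1 can be tuned to send $O(p)$ bits and to satisfy $\limsup\sup_{\mathcal P_p}\mathrm E\|\hat\beta-\beta_{k_T}\|^2\le v_T+\varepsilon$.*

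*In particular, $R_p(B)\to v_T$ whenever $B/p\to\infty$ and $B/p^2\to0$.*

A budget of $o(p^2)$ bits holds $o(p/\log p)$ vectors at polynomial precision. These could be fits under many losses, factors of a Hessian sketch, or raw observations. None of them improves on the single vector of Algorithm 1.

The schedule with one source and one target is the setting of Lyu et al. (2026).

**Corollary 1.** *Under Assumptions A and B, the optimal limiting risk for the schedule $(1,2)$ is*
$$v_2=\Phi_2\Big(\Gamma_{22}-\frac{\Gamma_{12}^2}{\Gamma_{11}^2}\{\Gamma_{11}-\Phi_1(\Gamma_{11})\}\Big).$$
*It is approached by computing a source fit $\hat w$, using $(\Gamma_{12}/\Gamma_{11})\hat w$ as an offset, and fitting a correction on the target.*

This follows by evaluating two steps of (3). The two-stage design of Trans-RR is therefore optimal for one-way transfer, once the offset is rescaled and the fits are adapted to the errors. The risk is below the target-only value $\Phi_2(\Gamma_{22})$ whenever $\Gamma_{12}\neq0$.

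### 3.3 Repeated exchanges and outliers

Long schedules are governed by the system
$$\gamma_k=J_k\{C_{kk}(\gamma)\}/\kappa_k,\qquad k=1,\dots,K.\tag{4}$$

**Theorem 2.** *Suppose that Assumptions A and B hold, and let study $K$ be the target.*

*(a) System (4) has a coordinatewise smallest solution $\gamma^*$. Every schedule has $v_T\ge C_{KK}(\gamma^*)$. If the schedule repeats $(1,\dots,K)$, then $v_T\to C_{KK}(\gamma^*)$ as the number of repetitions grows.*

*(b) If every $vJ_k(v)$ is nondecreasing, then $R_p^{\rm full}\to C_{KK}(\gamma^*)$.*

Heavy tails alone thus create no lasting cost for keeping the data apart. Outliers can, even when all studies share one coefficient vector.

**Theorem 3.** *Fix $\pi\in(0,1)$ and a density $q$ with $q(0)>0$, finite Fisher information and a logarithmic moment. Let every error be distributed as $\sigma Z+\omega$, where $\omega$ is zero with probability $1-\pi$ and has density $q$ otherwise. There are $v_*>0$ and $\alpha_*>1/(1-\pi)$, depending only on $\pi$ and $q$, with the following property. Suppose that A1 and A2 hold, that every $\kappa_k\ge2$, that all entries of $\Gamma$ equal $s$, and that*
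$$\frac1{1-\pi}<\alpha:=\sum_k\frac1{\kappa_k}<\alpha_*,\qquad s\ge\frac{v_*}{1-\alpha/\alpha_*}.$$
*Then, for every $\sigma\in(0,1]$:*

*(a) $\liminf R_p(B)\ge v_*$ for every fixed schedule and every $B=o(p^2)$.*

*(b) The schedule $(1,\dots,K)$ with $O(p^2)$ bits attains limiting risk at most $c_1\sigma^{c_2}$, where $c_1,c_2>0$ do not depend on $\sigma$.*

So at every contamination level there is a range of sample sizes in which the ratio of the two risks is unbounded as $\sigma\to0$.

Cutting one sample into many small studies gives a consequence for memory. It needs no uniqueness condition.

**Corollary 2.** *Consider one study satisfying Assumption A, with $n/p\to\alpha$ and $\beta\sim N(0,s\mathbf I/p)$. An algorithm reads the observations in the same order a fixed number $P$ of times, and retains $o(p^2)$ bits between observations. Then*
$$\liminf\mathrm E\|\hat\beta-\beta\|^2\ge\frac1{\lambda(P)},\qquad\text{where}\quad \lambda(x)=\frac1s+\alpha\int_{(x-1)_+}^xJ\{1/\lambda(u)\}\,du.$$
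*The infimum of the limiting risk over all $P$ and all such algorithms is the largest solution of $1/v=1/s+\alpha J(v)$, and AMP approaches it.*

For $P=1$, the equation has the form of the classical on-line learning curves of Kinouchi and Caticha (1992) and Opper (1996).

## 4 Numerical Illustration

We evaluate (3) for two studies that speak alternately. All entries of $\Gamma$ equal one and the errors are $N(0,\sigma^2)$, so $J_k(v)=1/(\sigma^2+v)$. No simulation is involved.

**Case I:** $\kappa_1=\kappa_2=1$ and $\sigma=1$. Here $\Phi_k(s)=(\sqrt{1+4s}-1)/2$.

| Turns $T$ | 1 | 2 | 3 | 4 | Complete data |
|---|---|---|---|---|---|
| Minimax risk | 0.6180 | 0.4317 | 0.4158 | 0.4144 | $\sqrt2-1\approx0.4142$ |

One-way transfer captures most of the available gain, but not all of it.

**Case II:** $\kappa_1=\kappa_2=2$, with $\sigma\to0$ after $p\to\infty$. Now $\Phi_k(s)\to s/2$, so $s_t\to1/t$ and $v_T\to1/(2T)$. The complete-data risk tends to zero. Halving the error then requires twice as many turns, and longer subquadratic messages do not help.

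## 5 Discussion

Between linear and quadratic communication, the value of transfer in this model depends on the schedule and not on the length of the messages. Whether repetition recovers the complete-data risk depends on the shape of the error law.

Several restrictions remain. The number of turns is fixed as $p$ grows, and we have not proved Theorem 3(a) for an unrestricted number. The proof uses rotational invariance, so it does not cover all the designs of Lyu et al. (2026), or covariances that differ between studies. The lower bound applies whether or not $\Gamma$ and the error laws are known, but Algorithm 1 uses them. Finally, we do not determine the risk when $B$ is a small constant multiple of $p^2$.

---

# Supplementary Material

The proof of Theorem 1 has three parts. Section S.2 shows that $o(p)$ nats of side information cannot improve a study's estimate. Section S.3 builds an ideal version of Algorithm 1 whose messages are exactly Gaussian observations of the coefficients. Section S.4 shows that, given those messages, any subquadratic transcript carries only $o(p)$ further nats.

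## S.1 Preliminaries

Until Section S.5 we work in the *Gaussian model*. The matrix $\Xi\in\mathbb R^{p\times K}$ has independent $N(0,1/p)$ entries, $a_k$ is the $k$th column of $\Gamma^{1/2}$, and $\beta_k=\Xi a_k$. An orthogonal matrix $O$ acts by $\Xi\mapsto O\Xi$ and $X_k\mapsto X_kO^\top$, and this preserves the joint law.

We use three standard facts.

**(F1)** If $g$ is standard normal and independent of the pair $(a,b)$, convexity of relative entropy gives
$$\mathrm{KL}(a+\sigma g\,\|\,b+\sigma g)\le \mathrm E\|a-b\|^2/(2\sigma^2).$$

**(F2)** Under A3 the errors have finite entropy, and de Bruijn's identity gives
$$\iota_k(v):=\mathsf h(\epsilon_{k,1}+\sqrt vZ)-\mathsf h(\epsilon_{k,1})=\tfrac12\int_0^vJ_k(u)\,du.$$
The function $\iota_k$ is concave, and $\iota_k(v)\le vJ_k(0)/2$.

**(F3)** Let $Y_\tau=\sqrt\tau\,\Xi+G/\sqrt p$, where $G$ is standard normal and independent of $(\Xi,S)$. By Guo et al. (2005),
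$$I(\Xi;Y_L\mid S)=\frac p2\int_0^L\mathrm E\|\Xi-\mathrm E(\Xi\mid S,Y_\tau)\|^2\,d\tau.$$

**Proof of Proposition 1.** Drop the index $k$. Let $f$ be the density of $W=\epsilon+\sqrt vZ$, and let $\psi=-f'/f$. Differentiating the Gaussian kernel gives
$$\sqrt v\,\psi(W)=\mathrm E(Z\mid W),\qquad 1-v\psi'(W)=\operatorname{var}(Z\mid W),\qquad v(\psi^2-\psi')(W)=\mathrm E(Z^2-1\mid W).$$
These variables have all moments. The usual heat-flow identities are $J=\mathrm E\psi'$ and $J'=-\mathrm E(\psi')^2$. In particular $J$ is strictly decreasing.

Integration by parts gives $3\mathrm E\psi^2\psi'=\mathrm E\psi^4$. Hence $\mathrm E(\psi^2-\psi')^2=\mathrm E(\psi')^2+\mathrm E\psi^4/3$, and so
$$v^2|J'(v)|<\mathrm E(Z^2-1)^2=2.\tag{S.1}$$
For $\kappa\ge2$, the function $1/v-J(v)/\kappa$ is therefore strictly decreasing. Under (ii), write (1) as $1=v/s+vJ(v)/\kappa$, whose right side is strictly increasing. In both cases a solution exists in $(0,s)$ by continuity.

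If the errors are log-concave, then so is $f$, and $(vJ)'=\mathrm E\{\psi'(1-v\psi')\}\ge0$. If they are self-decomposable and $v<v'$, then $\epsilon/\sqrt v$ is distributed as $\epsilon/\sqrt{v'}$ plus an independent variable. Since $vJ(v)$ is the Fisher information of $\epsilon/\sqrt v+Z$, condition (ii) follows. ∎

The map $v\mapsto\{1/s+J_k(v)/\kappa_k\}^{-1}$ increases in $v$ and in $s$. Its iterates from $v=s$ decrease to the largest solution of (1). Under Assumption B, it follows that $\Phi_k$ is continuous and strictly increasing.

Since $\gamma^t_{k_t}=J_{k_t}(v_t)/\kappa_{k_t}$, induction shows that $\gamma^t$ is coordinatewise nondecreasing. We write $\delta_t=\gamma^t_{k_t}-\gamma^{t-1}_{k_t}\ge0$.

## S.2 What one study can learn

### S.2.1 The local fit

**Lemma S.1.** *Consider one study satisfying Assumption A, with coefficient $\theta\sim N(0,s\mathbf I/p)$. Let $\bar v$ be the largest solution of (1). For every $\varepsilon>0$ there are a rotation-equivariant rule $A(X,y)$ with $\|A\|\le\sqrt s$, and constants $v'\in[\bar v,\bar v+\varepsilon]$ and $L$, such that:*

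*(a) $\|A\|^2$ and $\langle A,\theta\rangle$ tend to $s-v'$ in probability;*

*(b) if $\|X\|_{\rm op}\le2(\sqrt n+\sqrt p)$, then $\|A(X,y+Xb)-A(X,y)\|\le L\|b\|$ for all $y$ and $b$.*

*Proof.* Set $\nu_0=s$. Given $\nu_l$, choose a bounded Lipschitz function $\phi_l$ with $\mathrm E\phi_l'(\epsilon+\sqrt{\nu_l}Z)=1$. Put
$$\tau_l^2=\kappa\,\mathrm E\phi_l^2(\epsilon+\sqrt{\nu_l}Z),\qquad c_l=\frac s{s+\tau_l^2},\qquad \nu_{l+1}=(1-c_l)s.$$
Starting from $\theta^0=0$ and $r^0=y$, iterate
$$\theta^{l+1}=c_l\{\theta^l+n^{-1}X^\top\phi_l(r^l)\},\qquad r^{l+1}=y-X\theta^{l+1}+\kappa c_l\phi_l(r^l).\tag{S.2}$$

We apply Theorem 1 and Corollary 2 of Berthier et al. (2020). They concern the recursion
$$u^{l+1}=n^{-1/2}X^\top g_l(x^l)-d_l\,e_l(u^l),\qquad x^l=n^{-1/2}Xe_l(u^l)-b_l\,g_{l-1}(x^{l-1}).$$
The maps $e_l,g_l$ must be deterministic and uniformly Lipschitz, with convergent normalized inner products at Gaussian inputs. The coefficients $d_l,b_l$ are the limits of $n^{-1}\mathrm E\operatorname{div}g_l$ and $n^{-1}\mathrm E\operatorname{div}e_l$. The conclusion is that uniformly pseudo-Lipschitz functions of $x^l$ and $u^{l+1}$ behave, in probability, as their expectations at centered Gaussian vectors. These have independent entries, with variances $\lim\mathrm E\|e_l\|^2/n$ and $\lim \mathrm E\|g_l\|^2/n$, which must be positive.

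Condition on $\theta$ and $\epsilon$, and take
$$g_l(x)=\phi_l(x+\epsilon),\qquad e_0=\sqrt n\,\theta,\qquad e_{l+1}(u)=\sqrt n\,\theta-c_l(\sqrt n\,\theta+u).$$
This is (S.2) with $x^l=r^l-\epsilon$, $d_l=1$ and $b_{l+1}=-\kappa c_l$. The required limits exist by the law of large numbers, with no moment condition because $\phi_l$ is bounded. We conclude that $\|\theta^{l+1}\|^2$ and $\langle\theta^{l+1},\theta\rangle$ tend to $c_ls=s-\nu_{l+1}$.

We have $1/\nu_{l+1}=1/s+1/\tau_l^2$. Since $\mathrm E\phi'=\mathrm E\phi\psi$, the infimum of $\tau_l^2$ over $\phi_l$ is $\kappa/J(\nu_l)$. Finitely many steps therefore give $\nu_l\in[\bar v,\bar v+\varepsilon]$. Let $A$ be the last iterate, projected onto the ball of radius $\sqrt s$. Equivariance and (b) follow from (S.2) by induction. ∎

### S.2.2 Stability under side information

The next lemma adapts the area argument of Deshpande and Montanari (2014) and Reeves and Pfister (2019). We state it for general $K$ because it is needed twice.

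**Lemma S.2.** *Let Assumption A hold. For $u\in(0,1]$ and $\tau\ge0$, consider the model with parameters $\Gamma/(1+\tau)$ and $\kappa_k/u$. Suppose that in each such model, (4) has a unique solution $\gamma$ and some estimator $\hat\Xi(D)$ satisfies*
$$(\Xi-\hat\Xi)^\top(\Xi-\hat\Xi)\to\Lambda(\gamma)^{-1}\quad\text{in }L_1.$$
*Then, in the original model, every $U$ with $I(\Xi;U\mid D)=o(p)$ satisfies $\mathrm E\|\mathrm E(\Xi\mid D,U)-\hat\Xi\|^2\to0$.*

*Proof.* Let $\gamma(u,\tau)$ be the solution, with $\gamma(0,\tau)=0$. Write $\Lambda=(1+\tau)\mathbf I+\sum_k\gamma_ka_ka_k^\top$ and $\nu_k=a_k^\top\Lambda^{-1}a_k$, so that $\gamma_k=uJ_k(\nu_k)/\kappa_k$.

The solution is bounded and unique, hence continuous in $(u,\tau)$. It is the limit of monotone iteration from zero, so $\gamma_k$ and $\nu_k$ are monotone in each parameter. Define
$$\Psi(u,\tau)=\tfrac12\log\det\Lambda-\tfrac12\sum_k\gamma_k\nu_k+u\sum_k\iota_k(\nu_k)/\kappa_k.$$
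As a function of free variables $\gamma$ and $\nu$, the right side is stationary at the solution. The chain rule along continuous monotone paths gives
$$\Psi(1,0)=\int_0^1\sum_k\frac{\iota_k\{\nu_k(u,0)\}}{\kappa_k}\,du,\qquad \Psi(1,L)-\Psi(1,0)=\frac12\int_0^Lm(\tau)\,d\tau,\tag{S.3}$$
where $m(\tau)=\operatorname{tr}\Lambda^{-1}$ at $u=1$. Also $\varepsilon_L:=2\Psi(1,L)-K\log(1+L)\to0$ as $L\to\infty$.

*An upper bound on $I(\Xi;D)$.* Split each study into $N$ nearly equal blocks. Order the observations so that all first blocks come first, then all second blocks, and so on.

Consider an observation $(x,y)$ in block $l+1$ of study $k$. Let $b$ be the assumed estimator of $\beta_k$ from the first $l$ blocks, or zero if $l=0$, plus independent $N(0,\eta\mathbf I/p)$ noise. Then $R=\|\beta_k-b\|^2$ tends to $\nu_k(l/N,0)+\eta$ in $L_1$. The added noise keeps $\mathrm ER^{-1}$ bounded, so $\log\mathrm ER-\mathrm E\log R\to0$.

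Given $R$, the variable $\xi=x^\top(\beta_k-b)$ is $N(0,R)$. Thus
$$\begin{aligned}I(\Xi;y\mid x,\text{earlier data})&\le\mathsf h(\xi+\epsilon)-\mathsf h(\epsilon)=I(R;\xi+\epsilon)+\mathrm E\iota_k(R)\\&\le\tfrac12(\log\mathrm ER-\mathrm E\log R)+\iota_k(\mathrm ER).\end{aligned}$$
The last step uses $I(R;\xi+\epsilon)\le\mathsf h(\xi)-\mathsf h(\xi\mid R)$. Sum over the observations, and then let $\eta\to0$ and $N\to\infty$. By (S.3), $\limsup I(\Xi;D)/p\le\Psi(1,0)$.

*Comparison of areas.* Let $m_p(\tau)=\mathrm E\|\Xi-\mathrm E(\Xi\mid D,U,Y_\tau)\|^2$. It is nonincreasing in $\tau$ and at most $K$. Conditioning on $Y_\tau$, centering and rescaling gives the model with $\Gamma/(1+\tau)$. The hypothesis therefore yields $\limsup m_p(\tau)\le m(\tau)$.

On the other hand, (F3) and (S.3) give
$$\int_0^Lm_p\ge\frac2p\{I(\Xi;Y_L)-I(\Xi;D,U)\}\ge\int_0^Lm-\varepsilon_L-o(1).$$
Apply the reverse Fatou lemma on $[a,L]$ to get $\liminf a\,m_p(0)\ge\int_0^am-\varepsilon_L$. Letting $L\to\infty$ and then $a\to0$ shows that
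$$\liminf m_p(0)\ge m(0)=\lim\mathrm E\|\Xi-\hat\Xi\|^2.$$
Orthogonality of conditional expectation completes the proof. ∎

For a single study under Assumption B, Lemma S.1 and a diagonal choice of $\varepsilon$ verify the hypothesis of Lemma S.2.

### S.2.3 A study with a Gaussian offset

Fix a study $k$. Let $\zeta$ consist of observations of the other coefficient vectors in isotropic Gaussian noise, with total precision $p\gamma_j$ for $\beta_j$. Suppose that the noise vectors are mutually independent and independent of $(\Xi,D_k)$. Put
$$w=\mathrm E(\beta_k\mid\zeta),\qquad\theta=\beta_k-w,\qquad s=C_{kk}(\gamma_{-k}),\qquad v=\Phi_k(s).$$
Gaussian regression gives
$$\Xi=\mathrm E(\Xi\mid\zeta)+\theta c^\top+\Xi^\perp,\qquad c=\Lambda(\gamma_{-k})^{-1}a_k/s.$$
Here $\zeta$, $\theta$, $\Xi^\perp$ and $(X_k,\epsilon_k)$ are independent, and $\theta\sim N(0,s\mathbf I/p)$. Define
$$\hat\theta=\mathrm E(\theta\mid X_k,\,y_k-X_kw),\qquad\hat\Xi=\mathrm E(\Xi\mid\zeta)+\hat\theta c^\top.$$

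**Lemma S.3.** *Under Assumptions A and B, the following hold.*

*(a) $\|\hat\theta\|^2$ and $\langle\hat\theta,\theta\rangle$ tend to $s-v$ in $L_1$. The rule of Lemma S.1, applied to $(X_k,y_k-X_kw)$, satisfies $\limsup\mathrm E\|A-\hat\theta\|^2\le\varepsilon$.*

*(b) If $I(\Xi;U\mid D_k,\zeta)=o(p)$, then $\mathrm E\|\mathrm E(\Xi\mid D_k,\zeta,U)-\hat\Xi\|^2\to0$.*

*(c) For such $U$, let $V$ be a subspace determined by $(D_k,\zeta,U)$, with dimension at most $d=o(p)$. Then $\mathrm E\|P_V(\Xi-\hat\Xi)\|^2\to0$.*

*Proof.* Lemma S.2 gives $\mathrm E\|\theta-\hat\theta\|^2\to v$. Part (a) follows from Lemma S.1, orthogonality, and the bounded fourth moments of $\|\theta\|$ and $\|\hat\theta\|$.

For (b), apply Lemma S.2 to $\theta$ with side information $(\zeta,U)$. This handles the term $\theta c^\top$. The matrix $\Xi^\perp$ is centered Gaussian with covariance at most $\mathbf I/p$, so
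$$\mathrm E\|\mathrm E(\Xi^\perp\mid D_k,\zeta,U)\|^2\le\frac2pI(\Xi^\perp;D_k,\zeta,U)\le\frac2pI(\Xi;U\mid D_k,\zeta)\to0.$$

For (c), enlarge $V$ to have dimension $d$. Let $U'$ be $P_V\Xi$ plus Gaussian noise within $V$, of variance $\eta/d$ per coordinate. Since $\mathrm E\|\Xi\|^2=K$, the Gaussian capacity bound shows that $U'$ adds at most $(Kd/2)\log(1+1/\eta)=o(p)$ nats. So (b) applies to $(U,U')$. The corresponding posterior mean estimates $P_V\Xi$ at least as well as $U'$ does. Hence $\limsup\mathrm E\|P_V(\Xi-\hat\Xi)\|^2\le K\eta$, and $\eta$ is arbitrary. ∎

## S.3 Ideal messages

We construct vectors $z_1,\dots,z_T$ on the same probability space as the data. They are used only in the analysis, and their construction may use $\Xi$.

Write $z^t=(z_1,\dots,z_t)$. Let $z^t_{-k}$ collect those $z_u$, $u\le t$, with $k_u\ne k$, and put $H^t_k=\sum_{u\le t:\,k_u=k}z_u$. At turn $t$ we apply Section S.2.3 with $k=k_t$ and $\zeta=z^{t-1}_{-k}$. Call the resulting quantities $w_t,\theta_t,\hat\theta_t,\hat\Xi_t$, and set
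$$e_t=\frac{w_t+\hat\theta_t}{v_t}-\frac{w_t}{s_t}-H_k^{t-1}.$$
This is a function of $(z^{t-1},D_k)$.

**Proposition S.1.** *Under Assumptions A and B, the vectors can be chosen with these properties.*

*(i) $z_t$ is drawn from a rotation-equivariant kernel $P_t(\cdot\mid\Xi,z^{t-1},D_{k_t})$.*

*(ii) $z_t=\delta_t\beta_{k_t}+\xi_t$, where $\xi_t\sim N(0,\delta_t\mathbf I/p)$ is independent of $(\Xi,z^{t-1},(D_j)_{j\ne k_t})$.*

*(iii) $\mathrm E\|z_t-e_t\|^2\to0$.*

*(iv) There is a kernel $Q_t(\cdot\mid z^{t-1},D_{k_t})$ with $\mathrm E\,\mathrm{KL}(P_t\|Q_t)=o(p)$.*

*Proof.* We first record two consequences of the properties up to time $t$.

By (i), the joint density of $(D,z^t)$ given $\Xi$ is a product of factors that each involve only one $D_j$. So the datasets are independent given $(\Xi,z^t)$.

Next, in the law of $(\Xi,D_k,z^t)$, replace $P_u$ by $Q_u$ at the turns of study $k$, and keep the Gaussian kernels in (ii) at the other turns. By (iv), the relative entropy of the original law with respect to the new one is $o(p)$. Under the new law, the posterior of $\Xi$ given $(D_k,z^t)$ equals its original posterior given $(D_k,z^t_{-k})$. Hence
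$$I(\Xi;z^t\mid D_k,z^t_{-k})=o(p).\tag{S.4}$$

Now assume the properties up to time $t-1$. Let $k=k_t$, and drop the index $t$ from $\theta,\hat\theta,s,v$. By (ii), Section S.2.3 does apply to $\zeta=z^{t-1}_{-k}$. Put
$$N=\frac{\theta}{s}-\frac{\theta-\hat\theta}{v},\qquad r=e_t-\delta_t\beta_k=N-\sum_{u<t:\,k_u=k}\xi_u.$$
We compute inner products, with all limits in probability.

- By Lemma S.3(a), $\langle N,\theta\rangle\to0$ and $\|N\|^2\to1/v-1/s=\gamma_k^t$.
- The vector $N$ is a function of $(\theta,X_k,\epsilon_k)$. It is independent of the isotropic Gaussian vectors that make up $\zeta$ and $\Xi^\perp$, and so is asymptotically orthogonal to them. It is therefore asymptotically orthogonal to the columns of $\Xi$ and to each $\xi_u$ with $u<t$ and $k_u\ne k$.
- Let $u<t$ and $k_u=k$. By (ii), $\langle\theta,z_u\rangle\to\delta_us$. By (S.4) and Lemma S.3(c), $\langle\theta-\hat\theta,z_u\rangle\to0$. Hence $\langle N,\xi_u\rangle\to\delta_u$.

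Let $V$ be the span of the columns of $\Xi$ and of $\xi_1,\dots,\xi_{t-1}$. The nonzero vectors among these have a diagonal, nonsingular limiting Gram matrix. The three computations give
$$\|P_Vr\|\to0,\qquad\|r\|^2\to\gamma^t_k-\gamma^{t-1}_k=\delta_t.$$
The fourth moment of $\|r\|$ is bounded. If $\delta_t=0$, take $z_t=0$ and $Q_t=P_t$.

Otherwise, let $d$ be the unit vector along $P_{V^\perp}r$, chosen uniformly in $V^\perp$ if that projection vanishes. The law of $(\Xi,z^{t-1},r)$ is rotation invariant. So, given $(\Xi,z^{t-1})$, the vector $d$ is uniform on the unit sphere of $V^\perp$.

Take fresh standard normal vectors $g'$ and $g''$, and set $g=P_Vg'+\|P_{V^\perp}g'\|\,d$. Then $g$ is exactly standard normal given $(\Xi,z^{t-1})$, and
$$\varepsilon_p:=\mathrm E\|r-\sqrt{\delta_t/p}\,g\|^2\to0.$$
With $\eta=\min(1,\sqrt{\varepsilon_p}+1/p)$, define
$$\xi_t=\sqrt{\delta_t/p}\,\big(\sqrt{1-\eta}\,g+\sqrt\eta\,g''\big),\qquad Q_t=N(e_t,\eta\delta_t\mathbf I/p).$$
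Properties (i) and (iii) are immediate. Property (ii) follows because the other datasets are independent of $D_k$ given $(\Xi,z^{t-1})$. Finally, (F1) gives
$$\mathrm E\,\mathrm{KL}(P_t\|Q_t)\le\frac{p}{2\eta\delta_t}(2\varepsilon_p+2\delta_t\eta^2)=o(p).\qquad∎$$

By (ii), the law of $\Xi$ given $z^t$ is Gaussian. It has independent rows with covariance $\Lambda(\gamma^t)^{-1}/p$, and mean
$$\mu_t=\Big(\sum_jH_j^ta_j^\top\Big)\Lambda(\gamma^t)^{-1}.$$
Let $k=k_t$. Conditioning first on $\zeta$ gives the equivalent form $\mu_t=\mathrm E(\Xi\mid\zeta)+\{v_t(w_t/s_t+H_k^t)-w_t\}c^\top$. Property (iii) then yields
$$\mathrm E\|\mu_t-\hat\Xi_t\|^2\to0.\tag{S.5}$$

## S.4 Information in a subquadratic transcript

The following lemma is the only place where the limit on message length is used. It spreads the cost of the transcript over many posterior samples. Related uses of posterior samples occur in the pinning argument of Montanari (2008) and the orthogonal replicas of Subag (2018).

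**Lemma S.4.** *Fix $t$, and write $k=k_t$ and $z=z^t$. Let $\Pi$ be a function of $D$ taking at most $e^{b}$ values, where $b=o(p^2)$. If $I(\Xi;\Pi\mid z,D_k)=o(p)$, then $I(\Xi;\Pi\mid z)=o(p)$.*

*Proof.* Choose integers $m$ with $b/p=o(m)$ and $m=o(p)$. Write $\Lambda=\Lambda(\gamma^t)$. Fix $\eta>0$, and let
$$\tilde\Xi=\Xi+\sqrt{\eta/p}\;G\Lambda^{-1/2},$$
with $G$ a fresh standard normal matrix. Then
$$I(\Xi;\Pi\mid z)=I(\tilde\Xi;\Pi\mid z)+I(\Xi;\Pi\mid z,\tilde\Xi).\tag{S.6}$$

*Step 1: posterior samples are nearly orthogonal.* Draw $\Xi^1,\dots,\Xi^m$ independently from the law of $\Xi$ given $(\Pi,z,D_k)$. Put
$$F_i=(\Xi^i-\mu_t)\Lambda^{1/2},\qquad F=(F_1,\dots,F_m)\in\mathbb R^{p\times Km}.$$
Given $z$ alone, each $F_i$ has independent $N(0,1/p)$ entries.

Recursively, let $V_i$ be the span of $z$ and the columns of $S_1,\dots,S_{i-1}$. Let $S_i$ be a nearest matrix to $F_i$ among those with $K$ orthonormal columns in $V_i^\perp$.

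The space $V_i$ has dimension $o(p)$. It is a function of $(\Pi,z,D_k)$ and the seeds used for the earlier samples. Given these, $\Xi^i$ has the same law as $\Xi$. By (S.4) and the hypothesis, Lemma S.3(c) applies with $U$ consisting of $\Pi$, $z$ and those seeds. Apply it to the worst index $i$ for each $p$, and use (S.5). This gives $\max_i\mathrm E\|P_{V_i}F_i\|^2\to0$.

Since also $F_i^\top F_i\to\mathbf I$ in $L_1$, the orthonormal frame $S=(S_1,\dots,S_m)$ satisfies
$$\mathrm E\|F-S\|^2=o(m).\tag{S.7}$$

*Step 2: their joint law is nearly invariant.* Let $\tilde F$ be $F$ plus independent $N(0,\eta/p)$ noise in each entry, and let $P_z$ be its law given $z$. Define $Q_z$ in the same way, but with the samples drawn from the law of $\Xi$ given $(z,D_k)$ only. Compare the two constructions conditionally on $(\Pi,z,D_k)$, and then average out $\Pi$ and $D_k$. Data processing gives
$$\mathrm E\,\mathrm{KL}(P_z\|Q_z)\le m\,I(\Xi;\Pi\mid z,D_k)=o(mp).\tag{S.8}$$

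The law $Q_z$ does not involve $\Pi$. It is therefore invariant under the group of orthogonal matrices that fix the vectors in $z$. So is $\mathcal N^{\otimes m}$, where $\mathcal N$ is the law of a $p\times K$ matrix with independent $N\{0,(1+\eta)/p\}$ entries.

Let $\bar P_z$ be the average of $P_z$ over this group. For an invariant law $R$, the function $\log(d\bar P_z/dR)$ is invariant, so
$$\mathrm{KL}(P_z\|R)=\mathrm{KL}(P_z\|\bar P_z)+\mathrm{KL}(\bar P_z\|R).$$
Use this with $R=Q_z$ and with $R=\mathcal N^{\otimes m}$ to obtain
$$\mathrm{KL}(P_z\|\mathcal N^{\otimes m})\le\mathrm{KL}(P_z\|Q_z)+\mathrm{KL}(\bar P_z\|\mathcal N^{\otimes m}).\tag{S.9}$$

*Step 3: the averaged law is nearly Gaussian.* Let $O$ be Haar distributed on the group. Then $\bar P_z$ is the law of $OF$ plus noise. The frame $OS$ is uniform in the orthogonal complement of $z$.

Let $W$ be a $p\times Km$ matrix with independent $N(0,1/p)$ entries. The polar factor of its projection onto that complement is also a uniform frame. Its mean squared distance from $W$ is $O(m^2/p)=o(m)$, because $(\sigma-1)^2\le(\sigma^2-1)^2$ for each singular value $\sigma$.

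Coupling the two frames and using (S.7), we obtain $\mathrm E\|OF-W\|^2=o(m)$. By (F1), $\mathrm E\,\mathrm{KL}(\bar P_z\|\mathcal N^{\otimes m})=o(mp)$.

Given $(\Pi,z)$, each block of $\tilde F$ has the law of $(\tilde\Xi-\mu_t)\Lambda^{1/2}$. Given $z$ alone, this matrix has law $\mathcal N$. Relative entropy with respect to a product law is superadditive. Together with (S.8) and (S.9), this gives
$$\begin{aligned}m\,I(\tilde\Xi;\Pi\mid z)&\le\mathrm E\,\mathrm{KL}(P_{\tilde F\mid\Pi,z}\|\mathcal N^{\otimes m})\\&=I(\tilde F;\Pi\mid z)+\mathrm E\,\mathrm{KL}(P_z\|\mathcal N^{\otimes m})\le b+o(mp).\end{aligned}$$
So the first term of (S.6) is $o(p)$.

*Step 4: removing the noise.* Since $\Pi$ is a function of $D$, the second term of (S.6) is at most
$$I(\Xi;D\mid\tilde\Xi)+I(\Xi;z\mid D,\tilde\Xi).$$
The last quantity is at most $\sum_{u\le t}\mathrm E\,\mathrm{KL}(P_u\|Q_u)=o(p)$, by Proposition S.1(iv).

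Given $\tilde\Xi$ and the designs, the mean $x^\top\beta_j$ of a response in study $j$ is normal with variance at most $\eta\Gamma_{jj}\|x\|^2/p$. The responses are independent given $\Xi$ and the designs. Subadditivity of entropy and (F2) give
$$I(\Xi;D\mid\tilde\Xi)\le\frac\eta2\sum_jn_j\Gamma_{jj}J_j(0).$$
Divide (S.6) by $p$, let $p\to\infty$, and then let $\eta\to0$. ∎

## S.5 Proof of Theorem 1

**Part (a).** We may project the output onto a fixed ball containing all admissible coefficients. The Gaussian model puts probability tending to one on $\mathcal P_p$ and has bounded fourth moments. It therefore suffices to bound the Bayes risk in that model. By fixing the seeds, we may assume that the protocol is deterministic.

Write $\Pi_u=(M_1,\dots,M_u)$. Each message depends on one dataset and on earlier messages. The factorization used in Proposition S.1 therefore shows that the datasets are independent given $(\Xi,z^t,\Pi_u)$, for all $t$ and $u$.

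Fix a study $k$. If $k_u=k$, then $M_u$ is a function of $(\Pi_{u-1},D_k)$. If $k_u\ne k$, conditional independence gives
$$I(\Xi;M_u\mid\Pi_{u-1},z^t,D_k)\le I(\Xi,D_k;M_u\mid\Pi_{u-1},z^t)=I(\Xi;M_u\mid\Pi_{u-1},z^t).$$
Summing over $u\le t$, we obtain
$$I(\Xi;\Pi_t\mid z^t,D_k)\le\Delta_t:=I(\Xi;\Pi_t\mid z^t).\tag{S.10}$$

We show by induction that $\Delta_t=o(p)$ for $t<T$, starting from $\Delta_0=0$. Let $k=k_t$. The message $M_t$ is a function of $(\Pi_{t-1},D_k)$. The vector $z_t$ is independent of $\Pi_{t-1}$ given $(\Xi,z^{t-1},D_k)$. Therefore
$$I(\Xi;\Pi_t\mid z^t,D_k)\le I(\Xi,z_t;\Pi_{t-1}\mid z^{t-1},D_k)=I(\Xi;\Pi_{t-1}\mid z^{t-1},D_k)\le\Delta_{t-1}.$$
Lemma S.4 now gives $\Delta_t=o(p)$.

Finally, let $k=k_T$. By (S.4) and (S.10), the variable $U=(z^{T-1},\Pi_{T-1})$ meets the condition of Lemma S.3(b). The posterior mean of $\beta_k$ given $(D_k,U)$ thus has risk tending to $v_T$. The output is a function of $(D_k,U)$, so it cannot do better. ∎

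**Part (b).** At turn $t$, use the rule of Lemma S.1 with tolerance $\varepsilon_t^2$. Its Lipschitz constant $L_t$ does not depend on the tolerances at other turns. Round the message to the grid $\varepsilon_tp^{-1/2}\mathbb Z^p$. All vectors in the algorithm lie in a fixed ball, which contains $e^{O(p)}$ grid points. So each message takes $O(p)$ bits.

Take any sequence $\Theta_p\in\mathcal P_p$. The Gram matrices of $\Theta_p$ and $\Xi\Gamma^{1/2}$ both tend to $\Gamma$. By polar decomposition, there is an orthogonal matrix $O=O(\Xi)$ with $\mathrm E\|O\Theta_p-\Xi\Gamma^{1/2}\|^2\to0$.

Run the algorithm with designs $X_kO$, errors $\epsilon_k$ and coefficients $\Theta_p$. These data have the required law. Multiply every computed vector by $O$. By equivariance, the result is the algorithm for designs $X_k$ and coefficients $O\Theta_p$, with rounding errors of norm at most $\varepsilon_t$.

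Let $d_t$ be the upper limit of the largest $L_2$ distance between a stored vector $H_j$ and the ideal vector $H_j^t$ after turn $t$. The event in Lemma S.1(b) has probability tending to one, and the rule is bounded off that event. Lemmas S.1(b) and S.3(a), with Proposition S.1(iii), give
$$d_0=0,\qquad d_t\le c(1+L_t)d_{t-1}+c\,\varepsilon_t,$$
where $c$ does not depend on the tolerances. The same bound, at $t=T$, holds for the distance from the output to $w_T+\hat\theta_T$, whose risk tends to $v_T$.

Choose $\varepsilon_T$ first, then $\varepsilon_{T-1}$, and so on backwards. This makes all these distances as small as we wish. The choice does not depend on the sequence $\Theta_p$. ∎

## S.6 Proofs of the remaining results

**Proof of Theorem 2.** By (2) and Assumption B, a vector $\gamma$ solves (4) exactly when every update (3) leaves it unchanged. Each update is continuous and order preserving, and keeps $\gamma_k\le J_k(0)/\kappa_k$.

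Since $\gamma^0=0$, the iterates of any schedule stay below every solution. The iterates of the cyclic schedule increase to a limit that all updates fix. This limit is the smallest solution $\gamma^*$. As $v_T=C_{KK}(\gamma^T)$, part (a) follows.

For (b), we first show that (4) has no other solution. If $\gamma\ne\gamma^*$ were one, then $c=\max_k\gamma_k/\gamma_k^*>1$. We have $\Lambda(\gamma)\prec c\Lambda(\gamma^*)$, so $C_{kk}(\gamma)>C_{kk}(\gamma^*)/c$. For every $k$ this gives
$$\kappa_k\gamma_k<J_k\{C_{kk}(\gamma^*)/c\}\le c\,J_k\{C_{kk}(\gamma^*)\}=c\,\kappa_k\gamma_k^*,$$
which contradicts the choice of $c$.

Next, the Gram matrix of $\Xi-\mu_t$ tends to $\Lambda(\gamma^t)^{-1}$ in $L_1$. The recursion in the proof of Theorem 1(b), run in the Gaussian model, approximates $\mu_t$ in $L_2$ by functions of $D$. A diagonal choice along the cyclic schedule gives an estimator whose error Gram matrix tends to $\Lambda(\gamma^*)^{-1}$.

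Both arguments hold for every $\Gamma$ and all $\kappa_k$, so Lemma S.2 applies. The complete-data Bayes risk therefore tends to $C_{KK}(\gamma^*)$, which bounds $\liminf R_p^{\rm full}$ from below. Theorem 1(b) and part (a) give the matching upper bound. ∎

**Proof of Theorem 3.** *(a)* Let $J^\circ(v)$ be the Fisher information of $\omega+\sqrt vZ$, and let $I_q$ be that of $q$. With $\varphi_v$ the $N(0,v)$ density, put $f_0=(1-\pi)\varphi_v$ and $f_1=\pi\,q*\varphi_v$. Direct algebra gives
$$J^\circ(v)=\int\frac{(f_0')^2}{f_0}+\int\frac{(f_1')^2}{f_1}-\int\frac{f_0f_1}{f_0+f_1}\Big(\frac{f_0'}{f_0}-\frac{f_1'}{f_1}\Big)^2.$$
Using $(a-b)^2\ge a^2/2-b^2$, we get
$$J^\circ(v)\le\frac{1-\pi}v+2\pi I_q-\frac12\int_{\sqrt v}^{2\sqrt v}\frac{f_0f_1}{f_0+f_1}\,\frac{x^2}{v^2}\,dx.$$
The density $q$ is bounded and continuous. As $v\to0$, the ratio $f_0f_1/(f_0+f_1)$ tends to $\pi q(0)>0$ uniformly on the range of integration. The last integral therefore grows like $v^{-1/2}$. We can thus choose $v_*$ with $v_*J^\circ(v_*)<1-\pi$, and we set $\alpha_*=1/\{v_*J^\circ(v_*)\}$.

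For every $\sigma>0$, A3 holds and $J_k\le J^\circ$. Assumption B holds by Proposition 1(i). Here $C_{kk}(\gamma)=(1/s+\sum_j\gamma_j)^{-1}$, so $C_{kk}(\gamma^*)$ is the largest solution of $1/v=1/s+\alpha J_k(v)$.

The condition on $s$ gives $1/v_*\ge1/s+\alpha J_k(v_*)$. The reverse inequality holds at $v=s$, so there is a solution in $[v_*,s)$. Theorems 1(a) and 2(a) complete the proof.

*(b)* Let $n=\sum_kn_k$. Fix $\rho$ with $1/\alpha<\rho<1-\pi$, and put $\eta=(1-\pi-\rho)/3$. Take a $\sigma$-net of the ball of radius $R=\sqrt s+1$, with at most $(3R/\sigma)^p$ points. On $\mathcal P_p$, all the $\beta_k$ are within $o(1)$ of $\beta_K$. The statements below hold with probability tending to one, uniformly on $\mathcal P_p$, and the constants $L_i$ do not depend on $\sigma$.

The net point nearest to $\beta_K$ has normal residuals of variance $O(\sigma^2)$ on the uncontaminated observations. So at least $(\rho+2\eta)n$ of its residuals have size at most $L_1\sigma$.

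Each study clips its responses to $[-p,p]$, rounds all its data to $\sigma\mathbb Z$, and sends the result. This takes $O(p^2)$ bits when $\|X_k\|^2\le2n_kp$; otherwise it sends a default message. The rounding errors of the designs are independent, centered and bounded by $\sigma$, so their matrix has operator norm $O(\sigma\sqrt n)$. Hence, for every $b$ in the ball, rounding moves at most $\eta n$ residuals by more than $L_2\sigma$. Clipping affects only residuals of size at least $p/2$.

The target outputs a net point for which at least $(\rho+\eta)n$ rounded residuals have size at most $(L_1+L_2)\sigma$, or zero if there is none. Such a point exists. Any such point has at least $\rho n$ true residuals of size at most $L_3\sigma$, where $L_3=L_1+2L_2$.

Fix a net point at distance at least $r$ from $\beta_K$. Its residuals are independent, and each contains a Gaussian term with standard deviation at least $r/2$. Each is therefore that small with probability at most $2L_3\sigma/r$. The probability that some such point has $\rho n$ small residuals is at most
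$$(3R/\sigma)^p\,2^n\,(2L_3\sigma/r)^{\rho n}.$$
This tends to zero for $r=L_4\sigma^{1-1/(\alpha\rho)}$ with $L_4$ large. The loss is bounded, so the limiting risk is at most $r^2$. ∎

**Proof of Corollary 2.** Cut the sample into $K\ge2\alpha$ consecutive blocks of nearly equal size. Each block satisfies Assumption B. Broadcasting the memory at the end of each block turns the algorithm into a protocol with the cyclic schedule and $T=KP$.

The proof of Theorem 1(a), with all entries of $\Gamma$ equal to $s$, bounds its Bayes risk below by $v_{KP}-o(1)$. For $\lambda_t=1/v_t$, recursion (3) reads
$$\lambda_t=\frac1s+\frac\alpha K\sum_{u=(t-K)_++1}^tJ(1/\lambda_u).$$
By (S.1), the bounded function $\lambda\mapsto J(1/\lambda)$ is 2-Lipschitz. The integral equation therefore has a unique solution, and $\lambda(t/K)$ satisfies the displayed recursion up to $O(1/K)$. The discrete Gronwall inequality gives $\lambda_{KP}\to\lambda(P)$ as $K\to\infty$. This proves the first claim.

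By Theorem 2(a), $v_{KP}$ is at least the largest solution $\bar v$ of $1/v=1/s+\alpha J(v)$. Conversely, Lemma S.1 comes within any $\varepsilon$ of $\bar v$. Each step of (S.2) takes one pass and stores $O(p)$ numbers: the current iterate, a running sum and the bounded scores. With probability tending to one, keeping $O(\log p)$ bits of each changes the output by $o(1)$. The output is bounded, so this rounding does not affect the limiting risk. ∎
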